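# SAME EDITS, OPPOSITE AUDITS: WHAT MEASUREMENTS OF A CORRUPTION CERTIFY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrastive error auditor learns to tell a data pool from corrupted copies and flags the items that look corrupted. Diakoloukas et al. (2027) showed that two corruptions with one binary testing region can rank the real errors optimally and in reverse. Their theorem leaves room for certificates based on geometry, restricted models, training behaviour, semantics or target labels. We extend the obstruction to each of these, keeping the errors fixed. On every pool with a nonconstant error posterior, exact reversal occurs between two corruptions that make the same edits in opposite directions. They share all integral probability metrics and produce identical pairwise training runs up to the sign of the score. They can be chosen inside any edit family of positive conductance, and on atomless pools they also share the testing region. On atomless pools, a Borsuk–Ulam argument further equalizes any finite list of sample-based criteria exactly, even criteria that know the errors, at an arbitrarily small and unavoidable cost in AUC. At every prescribed difficulty level, we determine the ambiguity that survives all such criteria. Among continuous levels it vanishes only when the density ratio is uniformly distributed on an interval.

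## 1 INTRODUCTION

An error auditor orders a pool of items so that a reviewer meets the erroneous ones early. When few errors are labelled, it is often trained on synthetic ones, made by replacing an entity or perturbing a feature. The designer must then decide which corruption to trust. Diakoloukas et al. (2027, Theorem 1) proved that population testing difficulty cannot settle this. On an atomless pool, two corruptions can admit the same false- and true-positive rates while their density ratios give the best and the worst ranking of the real errors.

A designer can measure much more than a testing region: the size of the edits, a kernel distance to the pool, the loss curve of a network, human plausibility ratings, or agreement with labelled errors. The earlier theorem expressly leaves such information outside its scope and places no constraint on the edits. We ask whether this information restores certification, and show that it fails to do so in three senses.

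**Significance of the edits.** A corruption is a joint law of an item and its edited copy, whereas the testing region sees only the two marginals. The joint law has a further symmetry, since every edit can be run backwards. Reversal preserves what a pairwise learner experiences and negates what it learns. It also supplies the antipodal map for a topological argument that handles criteria with no symmetry of their own.

**Contributions.** Theorems 1 and 2 strengthen the reversal, and Theorem 3 measures what remains of it at each difficulty level.

- **Geometry, model classes and training runs do not certify an audit (§3.3).** Exact reversal is compatible with equality of all three, under local edits and on pools with atoms. We identify exactly the continuous difficulty levels at which this is possible.
- **No finite list of observable criteria certifies it (§3.4).** One pair can share all of the above, the complete testing region and any $k$ prescribed criteria, while its audits are within $\varepsilon$ of best and worst.
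- **The residual ambiguity is determined at every level (§3.5).** It has an exact variational formula. Up to constants depending only on the target, it is the $L^1$ distance from the rank of the density ratio to the affine functions of that ratio.

## 2 RELATED WORK

**Fixed-target reversal.** The closest result is Theorem 1 of Diakoloukas et al. (2027), whose setting and posterior quantile we use. Their Result 1e introduces the ratios $1\pm t(\eta-\pi)$ on arbitrary pools and equates three scalar summaries. Our exact pairs have marginals of their two kinds. We add the realization by reversed edits, the resulting invariances and the converse. Their Proposition 3 treats restricted families by fixing two corruptions and changing the target, and they give one explicit local example. Here the target stays fixed and the edit family is general.

**Limits of anomaly scores and their evaluation.** Exact densities need not detect anomalies (Le Lan & Dinh, 2021), and the useful direction of a score can change with the anomaly class (Ascárate et al., 2026). Saunshi et al. (2022) argue that analyses of contrastive learning must account for the model class and the algorithm. Theorem 1 shows that difficulty can fail to certify an audit even after both are specified. Aiyer et al. (2026) study which metrics of generative models can be evaluated from samples. Our notion of an observable criterion follows the link between estimability and continuity in Le Cam & Schwartz (1960).

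**Classical ingredients.** Lemma 2 is a form of the supply–demand theorem (Gale, 1957), extended to measurable spaces by Lovász (2021). Using Borsuk–Ulam against finitely many continuous measurements is standard in approximation theory (DeVore et al., 1989). The new step is to construct a sphere of corruptions on which every antipodal pair has nearly extreme audits. Theorem 3 uses the approximation of couplings by maps (see Pratelli, 2007) and the duality behind affine optimal recovery (see Donoho, 1994).

## 3 WHAT MEASUREMENTS OF A CORRUPTION IDENTIFY

### 3.1 Corruptions and audit targets

**Pool and audit.** Items lie in a standard Borel space. Fix the pool $P=\pi E+(1-\pi)C$, with error law $E$, correct-item law $C$ and $0<\pi<1$. Throughout, the posterior $\eta=\pi\,dE/dP$ is not almost surely constant. For independent $X\sim\mu$ and $X'\sim\nu$, put
$$A(s,\mu,\nu)=\Pr(s(X)>s(X'))+\tfrac12\Pr(s(X)=s(X')).$$
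The audit AUC of a score is $\mathrm{AUC}(s)=A(s,E,C)$, with maximum $A^*>\frac12$. For an *auxiliary* law $Q\ll P$, write $a(Q)=\mathrm{AUC}(dQ/dP)$. We also use
$$z=\frac{\eta-\pi}{\pi(1-\pi)},\qquad \kappa=\frac1{\min(\pi,1-\pi)}.$$
Unmarked expectations are under $P$, and $|S|$ is the length of $S\subseteq(0,1)$.

**Difficulty.** The testing region $\mathcal T(P,Q)$ consists of the pairs $(\mathbb E_P\phi,\mathbb E_Q\phi)$ with $0\le\phi\le1$. It determines, and is determined by, the law of $dQ/dP$ under $P$ (Blackwell, 1953; Reid & Williamson, 2011). We call the quantile function $g$ of this law the *level* of $Q$. Levels are the nondecreasing probability densities on $(0,1)$. A level is *continuous* if it is strictly increasing, and *symmetric* if $g(u)+g(1-u)=2$ almost everywhere.

When $P$ is atomless, there is a function $U$ of the item that is uniform on $(0,1)$ and has $\mathrm{AUC}(U)=A^*$ (Diakoloukas et al., 2027, Theorem 1).

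**Edits.** A *corruption* is the law $J$ of a pair $(X,\widetilde X)$ with $X\sim P$. Its auxiliary $Q$ is the law of $\widetilde X$, and we always require $Q\ll P$. A measure $F$ on pairs, with marginals $F_1\le P$ and $F_2\ll P$, *generates* the corruption that adds the mass $P-F_1$ on the diagonal. Its auxiliary is
$$Q=P-F_1+F_2.\tag{1}$$
Write $F^\top$ for $F$ with its coordinates exchanged. Corruptions $J_+,J_-$ form a *mirror pair* if their off-diagonal parts are transposes of each other.

An *edit family* is a symmetric measure $\Gamma$ on pairs whose marginals are at most $P$. It *contains* the corruptions generated by measures $F\le\Gamma$. These propose an edit according to $\Gamma$, accept it with some probability, and otherwise keep the item. The family has *positive conductance* if, for some $\Phi\in(0,1]$ and all measurable $B$,
$$\Gamma(B^c\times B)\ge\Phi\,P(B)P(B^c).\tag{2}$$
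Appendix A contains all proofs.

### 3.2 A three-item example

Take a uniform pool on $\{1,2,3\}$ with posteriors $(0.2,0.5,0.8)$, and allow edits only between neighbours. Let $J_+$ apply each of $1\to2$ and $2\to3$ with probability one half, and let $J_-$ do the same with $2\to1$ and $3\to2$. The density ratios are $(\frac12,1,\frac32)$ and $(\frac32,1,\frac12)$, with audit AUCs $23/30$ and $7/30$.

For any loss $\ell$ of the score difference, the risk of $s$ under $J_+$ is
$$\tfrac16\ell(s_2-s_1)+\tfrac16\ell(s_3-s_2)+\tfrac23\ell(0).$$
This is also the risk of $-s$ under $J_-$. The identity holds however the items are embedded, even if no symmetry of the features exchanges items 1 and 3.

### 3.3 Same training runs, opposite audit rankings

A *pairwise learner* fits $s(x)=\langle w,\varphi_b(x)\rangle$, where $\varphi_b$ is an arbitrary feature network. It receives i.i.d. pairs and minimizes a loss $\ell(s(\widetilde x)-s(x))$, such as a margin or logistic ranking loss. It uses minibatch gradient descent, momentum or Adam, with or without weight decay. Its initial law is invariant under $(w,b)\mapsto(-w,b)$.

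**Proposition 1** (what a mirror pair shares). *Every mirror pair has the following properties.*

*(a) Geometry. Each symmetric edit cost that vanishes on the diagonal has the same law under $J_+$ and $J_-$. Each integral probability metric $\sup_{f\in\mathcal F}|\mathbb E_Qf-\mathbb E_Pf|$, including the 1-Wasserstein distance and every maximum mean discrepancy, agrees on $Q_+$ and $Q_-$.*

*(b) Model classes. Every score satisfies $A(s,Q_+,P)=A(-s,Q_-,P)$. Hence every class closed under negation has the same best contrastive AUC for both. In every representation of the items, the problem of telling $(X,\widetilde X)$ from $(\widetilde X,X)$ has the same testing region for both.*

*(c) Training. For every pairwise learner and sample size, the two runs can be coupled so that their losses, gradient norms and hidden parameters coincide at every step. Their scores are exact negatives, so their fitted audit AUCs sum to one.*

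**Theorem 1** (same edits, opposite audits).

*(a) On every pool, every edit family of positive conductance contains a mirror pair with*
$$a(Q_+)=A^*,\qquad a(Q_-)=1-A^*.\tag{3}$$
*If $P$ is atomless, or uniform on a finite set, the pair can also be chosen with $\mathcal T(P,Q_+)=\mathcal T(P,Q_-)$.*

*(b) Let $P$ be atomless and $g$ a continuous level. A mirror pair at level $g$ satisfying (3) exists if and only if $g$ is symmetric. It can then be chosen so that the population minimizers of the pairwise logistic loss also have audit AUCs $A^*$ and $1-A^*$.*

*(c) If $g$ is not symmetric, any two distinct auxiliaries at level $g$ have different optimal contrastive AUCs on some two-cell representation.*

**Proof idea.** By (1), a prescribed ratio $1+h$ is a demand that a flow of edits must meet. Conductance supplies such a flow for every small centered $h$. Its transpose has ratio $1-h$. Taking $h$ increasing in the posterior gives (3) (Appendix A.3).

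The conductance condition covers edits along any connected graph on a finite pool. It covers single-slot replacement when the pool is within constant factors of a product law. It also covers edits shorter than any given $\delta>0$ when the pool has compact connected support (Lemma 3).

Symmetric continuous levels are hard ones: their optimal contrastive AUCs $\int_0^1ug(u)\,du$ fill the interval $(\frac12,\frac34)$. By part (c), no construction of any kind can give distinct auxiliaries the property in Proposition 1(b) at another level.

### 3.4 When the criteria know the errors

Some measurements do distinguish an edit from its reverse. Examples are a rater's judgement of the edited item and the mean posterior $\int\eta\,dQ$. We now allow these too.

Call a map $H$ from corruptions to $\mathbb R^k$ *observable* if $H(J_n)\to H(J)$ whenever $J_n\to J$ setwise, that is, on every measurable set. It may depend arbitrarily on $P$, $E$ and $C$. The expectation of any bounded statistic of finitely many sampled pairs is observable (Lemma 4). The statistic may use labelled errors, consult a judge or train any classifier.

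We also restrict the edits. Let $\psi$ be a statistic with values in a standard Borel space, and call it *diffuse* if almost all conditional laws $P(\cdot\mid\psi)$ are atomless. On an atomless pool every countably valued statistic is diffuse, so $\psi$ can record an item's type and its cell in an arbitrarily fine embedding grid. Let $\Gamma_\psi$ be the law of two pool items that are conditionally independent given a common value of $\psi$. This is an edit family whose edits preserve $\psi$. It need not have positive conductance.

**Theorem 2** (finitely many criteria, opposite audits). *Let $\psi$ be diffuse. For every $k$, every observable $H$ with values in $\mathbb R^k$ and every $\varepsilon>0$, the family $\Gamma_\psi$ contains a mirror pair with*
$$\mathcal T(P,Q_+)=\mathcal T(P,Q_-),\qquad H(J_+)=H(J_-),\tag{4}$$
$$a(Q_+)\ge A^*-\varepsilon,\qquad a(Q_-)\le1-A^*+\varepsilon.\tag{5}$$
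*The statement fails for $\varepsilon=0$, already with $k=1$.*

**Proof idea.** We build a setwise continuous family of corruptions indexed by the sphere $S^k$, in which antipodal points are mirror pairs. Every member audits nearly optimally or nearly in reverse. This is possible on a connected sphere because oscillations on a small set can hide a jump in the ranking of all other items. Borsuk–Ulam then gives an antipodal pair on which $H$ agrees (Appendix A.4).

The equality in (4) is exact. It therefore defeats discontinuous decision rules such as the sign of $\int\eta\,dQ-\pi$, which separates every pair satisfying (3), however close that pair is to the pool.

### 3.5 What can be certified at a prescribed difficulty

Theorem 2 chooses its own level. Now let the level $g$ be announced first, and let the designer choose the criteria and their precision afterwards. The *residual ambiguity* is
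$$\Delta(g)=\inf_{H,\ \delta>0}\ \sup\big\{a(Q)-a(Q'):\ J,J'\text{ at level }g,\ \|H(J)-H(J')\|\le\delta\big\},$$
where $H$ ranges over observable maps of every finite dimension. With $H$ constant and $g$ continuous, the supremum is $2A^*-1$ by the theorem of Diakoloukas et al. (2027).

Let $R_g(v)=|\{g<g(v)\}|+\frac12|\{g=g(v)\}|$ be the mid-rank of the ratio. It equals $v$ for continuous levels. Put
$$D(g)=\min_{c_0,c_1}\int_0^1|R_g-c_0-c_1g|,\qquad \beta(g)=\min\{|\{g>1\}|,\,|\{g<1\}|\}.$$
The target enters through the positive constants $m=\min_c\mathbb E|z-c|$ and $M=\operatorname{ess\,sup}z-\operatorname{ess\,inf}z$. Write $\operatorname{osc}$ for supremum minus infimum.

**Theorem 3** (residual ambiguity). *Let $P$ be atomless and let $g$ be any level.*

*(a) Single expectations are as informative as all observable criteria:*
$$\Delta(g)=\inf_{f\text{ bounded}}\ \operatorname*{osc}_{Q\text{ at level }g}\Big(a(Q)-\int f\,dQ\Big).\tag{6}$$

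*(b) We have $2m\,D(g)\le\Delta(g)\le M\,D(g)$. The bounds coincide when $\eta$ takes two values with equal mass. In particular, a continuous level has $\Delta(g)=0$ if and only if $g$ is affine.*

*(c) For every diffuse $\psi$ there are $\psi$-preserving corruptions $J_n^\pm$ at level $g$ such that $H(J_n^+)-H(J_n^-)\to0$ for every observable $H$, while*
$$\lim_n a(Q_n^+)\ge\tfrac12+t,\qquad \lim_n a(Q_n^-)\le\tfrac12-t.$$
*One may take $t=mD(g)$. If $g$ is continuous, one may instead take $t=A^*-\frac12-\kappa\beta(g)$.*

**Proof idea.** Samples see local averages of the ratio, whereas the audit depends on local averages of its rank. Unless the rank is affine in the ratio, fine mixing can move the second average while holding the first at one (Appendix A.5).

The ambiguity is not an effect of closeness to the pool. The level of $N(d,1)$ against $N(0,1)$ has $\beta=\Pr(N(0,1)>d/2)$ and total variation $1-2\beta$. Dilution $g\mapsto1-\lambda+\lambda g$, with $0<\lambda\le1$, scales total variation and changes neither $\beta$ nor $D$. Nearly complete reversal therefore occurs at every total-variation distance in $(0,1)$.

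## 4 DISCUSSION AND LIMITATIONS

**Limitations.** The constructions use the latent posterior, so they do not show that a particular deployed corruption fails. Proposition 1(c) concerns losses of score differences. Other training procedures are covered only through Theorems 2 and 3. On nonuniform finite pools we equate the testing regions of Proposition 1(b) but not $\mathcal T(P,Q_\pm)$, which can be impossible there (Diakoloukas et al., 2027, §3.3). The pair in Theorem 2 depends on $H$ and lies close to the pool. Theorem 3 removes both features, but gives agreement only in the limit.

Theorems 2 and 3 concern the population ranking that a corruption defines, which a given finite-sample learner may not reach. A score that has already been fitted can be validated on representative errors (Diakoloukas et al., 2027, Proposition 2).

**Conclusion.** Small edits, matched distances and identical training runs are compatible with the best and the worst audit of one error process. Finitely many further measurements do not in general remove the ambiguity. Target labels can validate a fitted score even where they cannot certify the corruption behind it.

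## A COMPLETE STATEMENTS AND PROOFS

### A.1 Audit AUC and ranks

The following facts are standard.

**Lemma 1.** *Let $R_s(x)=P(s<s(x))+\frac12P(s=s(x))$. For independent $X,X'\sim P$,*
$$\mathrm{AUC}(s)=\tfrac12+\mathbb E[zR_s]=\tfrac12+\tfrac14\mathbb E\big[(z(X)-z(X'))\operatorname{sign}(s(X)-s(X'))\big].\tag{7}$$
*If two scores order all pairs of items outside $B$ identically, their audit AUCs differ by at most $\kappa P(B)$.*

*Proof.* The quantity $A(s,E,P)$ equals both $\mathbb E[\eta R_s]/\pi$ and $(1-\pi)\mathrm{AUC}(s)+\pi/2$. With $\mathbb ER_s=\frac12$, this gives the first identity. For the second, write $R_s(x)-\frac12=\frac12\mathbb E\operatorname{sign}(s(x)-s(X'))$ and symmetrize. Finally, an error–correct pair meets $B$ with probability at most
$$E(B)+C(B)=\int_B\Big(\frac\eta\pi+\frac{1-\eta}{1-\pi}\Big)dP\le\kappa P(B).\qquad\square$$

Thus $\mathrm{AUC}(-s)=1-\mathrm{AUC}(s)$. Moreover, $s$ attains $A^*$ exactly when it orders almost every pair with unequal posteriors strictly and correctly.

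### A.2 Proof of Proposition 1

Let $F$ and $F^\top$ be the off-diagonal parts of $J_+$ and $J_-$, and let $p$ be their common mass. By (1),
$$Q_++Q_-=2P.\tag{8}$$

**Geometry.** A symmetric cost has the same distribution under $F$ and $F^\top$, and it vanishes on the remaining mass $1-p$. By (8), $\mathbb E_{Q_+}f-\mathbb E_Pf=-(\mathbb E_{Q_-}f-\mathbb E_Pf)$ for every $P$-integrable $f$.

**Model classes.** By (8), $A(s,Q_+,P)+A(s,Q_-,P)=2A(s,P,P)=1$, which gives the first claim.

For a test $\phi$ on pairs, the acceptance probabilities under $(J_+,J_+^\top)$ are
$$\Big(\int\phi\,dF+d,\ \int\phi\,dF^\top+d\Big).$$
Here $d$ depends only on the diagonal values of $\phi$ and ranges over $[0,1-p]$. Exchanging the arguments of $\phi$ shows that $(J_-,J_-^\top)$ has the same set of pairs. Applying a representation to both coordinates sends a mirror pair to a mirror pair, so the conclusion holds there too.

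**Training.** Generate each example jointly. With probability $p$, draw $(x,y)\sim F/p$, give $(x,y)$ to the first run and give $(y,x)$ to the second. Otherwise give each run an unchanged pair from its own diagonal part. Such a pair has loss $\ell(0)$ and zero gradient.

Let $S(w,b)=(-w,b)$. Start the second run at the $S$-image of the first, and use the same minibatch indices. At parameters related by $S$, every argument of $\ell$ agrees. The batch losses therefore satisfy $L^-\circ S=L^+$ and $(\nabla L^-)\circ S=S\nabla L^+$. This also holds for backpropagation with fixed conventions at kinks.

Each listed optimizer commutes with changing the sign of a coordinate in the initial point and in all gradients. By induction, the parameters remain related by $S$. $\square$

### A.3 Exact reversal

**Lemma 2** (flows). *Suppose (2) holds, $\mathbb Eh=0$ and $|h|\le\Phi/2$. Then some $F\le\Gamma$ satisfies $F_2-F_1=hP$.*

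*Proof.* For every $B$,
$$\int_Bh\,dP=\mathbb E\big[h(\mathbf 1_B-P(B))\big]\le\Phi P(B)P(B^c)\le\Gamma(B^c\times B).$$
The map $u\mapsto u(y)-u(x)$ is bounded from $L^2(P)$ to $L^2(\Gamma)$, because the marginals of $\Gamma$ are at most $P$. Its adjoint sends $\phi$ to the density of $F_2-F_1$, where $F=\phi\Gamma$. The image of $\{0\le\phi\le1\}$ is thus convex and weakly compact.

If this image omitted $h$, separation would give $u\in L^2(P)$ with $\mathbb E[uh]>\int(u(y)-u(x))_+\,d\Gamma$. But $\mathbb Eh=0$ and Fubini's theorem give
$$\mathbb E[uh]=\int_{\mathbb R}\int_{\{u>t\}}h\,dP\,dt\le\int_{\mathbb R}\Gamma(\{u\le t\}\times\{u>t\})\,dt=\int(u(y)-u(x))_+\,d\Gamma.\qquad\square$$

**Proof of Theorem 1(a).** Choose $h$ as follows.

- On an atomless pool, take $h=\Phi(U-\frac12)$.
- On a uniform pool of $n$ items listed by nondecreasing posterior, take $h(i)=\Phi(2i-n-1)/(2n)$.
- On any other pool, take $h=\frac\Phi2(\eta-\pi)$.

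In each case $\mathbb Eh=0$, $|h|\le\Phi/2$ and $\mathrm{AUC}(h)=A^*$. Lemma 2 gives $F\le\Gamma$, and $F^\top\le\Gamma$ by symmetry. These generate a mirror pair with ratios $1\pm h$, which proves (3). In the first two cases $h$ and $-h$ have the same law, so the testing regions agree. $\square$

**Proof of Theorem 1(b).** If two auxiliaries at level $g$ satisfy (8), their ratios $r$ and $2-r$ have one law. The quantile functions are $g(u)$ and $2-g(1-u)$, so $g$ is symmetric.

Conversely, let $g$ be symmetric and continuous, and put $h=g(U)-1$. Then $|h|<1$ almost surely, and $Q_\pm=(1\pm h)P$ have level $g$ and satisfy (3). The measure $F=\frac12Q_-\otimes Q_+$ has both marginals at most $P$, and $F_2-F_1=hP$. Hence $F$ and $F^\top$ generate the required pair.

For $\ell(t)=\log(1+e^{-t})$ and $t=s(y)-s(x)$, the risk under $J_+$ is a constant plus
$$\tfrac14\iint\big[(1-h(x))(1+h(y))\,\ell(t)+(1+h(x))(1-h(y))\,\ell(-t)\big]\,dP(x)\,dP(y).$$
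The integrand is uniquely minimized at $t=s_0(y)-s_0(x)$, where $s_0=\log\frac{1+h}{1-h}$. The risk minimizers are therefore $s_0$ plus a constant under $J_+$, and $-s_0$ plus a constant under $J_-$. Since $s_0$ is strictly increasing in $U$, their audit AUCs are $A^*$ and $1-A^*$. $\square$

**Proof of Theorem 1(c).** The optimal contrastive AUC on the cells $\{B,B^c\}$ is $\frac12+\frac12|Q(B)-P(B)|$. Suppose it agrees for $Q\ne Q'$ and all $B$. Then $\mu=Q-Q'$ and $\nu=Q+Q'-2P$ satisfy $\mu(B)\nu(B)=0$ for all $B$.

If $\nu\ne0$, some finite partition has a cell $B_1$ with $\mu(B_1)\ne0$ and a cell $B_2$ with $\nu(B_2)\ne0$. Then $\nu(B_1)=\mu(B_2)=0$, so the cells are distinct and both measures are nonzero on $B_1\cup B_2$. This is a contradiction. Hence $Q+Q'=2P$, which forces $g$ to be symmetric as above. $\square$

**Lemma 3** (local families). *Each of the following admits an edit family of positive conductance:*

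*(i) edits along a connected graph on the support of a finite pool;*

*(ii) replacement of one of $d$ slots, when $cP_0\le P\le c'P_0$ for a product law $P_0$ and constants $c,c'>0$;*

*(iii) edits shorter than $\delta$, when $P$ has compact connected support in a Polish metric space.*

*Proof.* (i) With $n$ items, give each directed edge the mass $\min_xP(\{x\})/n$. Every nontrivial cut contains an edge.

(ii) Let $\Gamma_0$ draw from $P_0$ and resample one uniformly chosen slot. The Efron–Stein inequality states that $\operatorname{Var}f(X)\le\frac12\sum_i\mathbb E(f(X)-f(X^{(i)}))^2$ for independent slots, where $X^{(i)}$ resamples slot $i$ (Steele, 1986). For $f=\mathbf 1_B$ it gives $P_0(B)P_0(B^c)\le d\,\Gamma_0(B^c\times B)$. So $\Gamma=c\Gamma_0$ satisfies (2) with $\Phi=c/(c'^2d)$.

(iii) Let $\Gamma$ be $P\otimes P$ restricted to pairs at distance less than $\delta$. Cover the support by relatively open balls $O_1,\dots,O_n$ of radius $\delta/2$. Their overlap graph is connected. Let $c>0$ be the least mass of a nonempty $O_i\cap O_j$, allowing $i=j$.

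Label each ball by whichever of $B,B^c$ has the smaller mass in it, breaking ties arbitrarily, and call that mass $p_i$. Then $\Gamma(B^c\times B)\ge cp_i/2$ for each $i$. If all labels agree, $\sum_ip_i\ge\min\{P(B),P(B^c)\}$. Otherwise two overlapping balls have different labels, and $p_i+p_j\ge c$. In both cases $\sum_ip_i\ge cP(B)P(B^c)$, so $\Phi=c^2/(2n)$ works. $\square$

### A.4 Finitely many criteria

**Lemma 4** (sample statistics). *Products of setwise convergent sequences of probability laws converge setwise. Hence $J\mapsto\int T\,d(J^{\otimes n}\otimes\nu)$ is observable for every bounded measurable $T$ and every fixed law $\nu$ of side information.*

*Proof.* Let $\mu_j\to\mu$ and $\nu_j\to\nu$ setwise. The functions $t_j(x)=\int T(x,y)\,\nu_j(dy)$ converge boundedly and pointwise to $t(x)=\int T(x,y)\,\nu(dy)$. For each $i$,
$$\limsup_j\int|t_j-t|\,d\mu_j\le\int\sup_{l\ge i}|t_l-t|\,d\mu,$$
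and the right side tends to zero as $i\to\infty$. Also $\int t\,d\mu_j\to\int t\,d\mu$. Induction handles more factors. $\square$

**Lemma 5** (a spare coordinate). *If $\psi$ is diffuse and the statistic $I$ takes finitely many values, some function $W$ of the item is uniform on $(0,1)$ and independent of $(\psi,I)$.*

*Proof.* The conditional laws given $(\psi,I)$ are normalized restrictions of those given $\psi$, so they are atomless. Identify the item space with a Borel subset of $\mathbb R$, and let $W$ be the conditional distribution function evaluated at the item. $\square$

**Lemma 6** (an oscillating sphere). *For $k\ge1$ and $0<\alpha<\frac12$ there are functions $\omega_\theta$ on $(0,1)$, indexed by $\theta\in S^k$, such that:*

*(i) $\omega_{-\theta}=-\omega_\theta$, $\int\omega_\theta=0$ and $|\omega_\theta|\le\frac43$;*

*(ii) $\theta\mapsto\int u\,\omega_\theta$ is continuous for every integrable $u$;*

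*(iii) $\omega_\theta$ equals a nonzero constant $c(\theta)=-c(-\theta)$ outside a set of length at most $2(k+1)\alpha$.*

*Proof.* For $0<t\le1$, let $L_t$ be the set of $w\in(0,1)$ for which $w/t$ has fractional part less than $\alpha$. Put $L_0=\emptyset$. Writing $1=nt+r$ with $n$ an integer and $0\le r<t$ gives $|L_t|=n\alpha t+\min(r,\alpha t)$. Hence
$$\alpha\le|L_t|\le2\alpha\qquad(0<t\le1).\tag{9}$$
For $t\in[-1,1]$ define
$$v_t=\operatorname{sign}(t)\big(|L_{|t|}|-\mathbf 1_{L_{|t|}}\big).$$
These functions are odd in $t$, centered and bounded by one.

We claim that $t\mapsto\int uv_t$ is continuous for integrable $u$. At $t\ne0$, the indicators converge at every $w$ for which the fractional part of $w/|t|$ is neither $0$ nor $\alpha$, so dominated convergence applies. At $t=0$, periodicity gives $\big||L_t\cap S|-\alpha|S|\big|\le t$ for every interval $S$ and $t>0$. Thus $\int_Sv_t\to0$ as $t\to0$, and the claim follows because step functions are dense in $L^1$.

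For $\theta=(\theta_0,\dots,\theta_k)$ set
$$\omega_\theta=\sum_{j=0}^k4^{-j}v_{\theta_j}.$$
Properties (i) and (ii) follow. The set $\bigcup_jL_{|\theta_j|}$ has length at most $2(k+1)\alpha$. Outside it, $\omega_\theta$ equals
$$c(\theta)=\sum_j4^{-j}\operatorname{sign}(\theta_j)\,|L_{|\theta_j|}|.$$
Let $j$ be the first index with $\theta_j\ne0$. By (9), its term has magnitude at least $4^{-j}\alpha$, while all later terms total at most $\frac23 4^{-j}\alpha$. So $c(\theta)\ne0$. $\square$

**Proof of Theorem 2.**

*Construction.* The pool is atomless because $\psi$ is diffuse. Choose an integer $N\ge2$ and $\alpha\in(0,\frac12)$ with
$$\frac1{4N\pi(1-\pi)}+2\kappa(k+1)\alpha\le\varepsilon.$$
Put $I=\lceil NU\rceil$ and $\sigma=(2I-N-1)/N$. Then $|\sigma|<1$, and $\sigma$ has a symmetric law. It orders a pair as $U$ does unless it ties the pair, which has probability $1/N$. By (7),
$$\mathrm{AUC}(\sigma)\ge A^*-\frac1{4N\pi(1-\pi)}.\tag{10}$$
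With $W$ from Lemma 5, define
$$h_\theta=\tfrac14\,\sigma\,\omega_\theta(W),\qquad F_\theta(dx,dy)=\tfrac12\big(1+h_\theta(y)-h_\theta(x)\big)\,\Gamma_\psi(dx,dy).$$
Since $|h_\theta|\le\frac13$, we have $0\le F_\theta\le\Gamma_\psi$. Since $\mathbb E[h_\theta\mid\psi]=0$, the first and second marginals of $F_\theta$ are $\frac12(1-h_\theta)P$ and $\frac12(1+h_\theta)P$. It therefore generates a corruption $J_\theta$ with ratio $1+h_\theta$.

*Antipodal points.* We have $F_{-\theta}=F_\theta^\top$, so $J_\theta$ and $J_{-\theta}$ form a mirror pair. The variable $\sigma$ is symmetric and independent of $W$, so $h_\theta$ and $-h_\theta$ have the same law. The two testing regions therefore agree.

*Equal criteria.* For a measurable set $S$ of pairs,
$$J_\theta(S)=\text{const}+\tfrac12\int_S\big(h_\theta(y)-h_\theta(x)\big)\,d\Gamma_\psi+\tfrac12\int\mathbf 1_S(x,x)\,h_\theta(x)\,dP.$$
The marginals of $\Gamma_\psi$ restricted to $S$ are at most $P$. The nonconstant part thus equals $\mathbb E[u_Sh_\theta]$ for a bounded $u_S$ that does not depend on $\theta$. Now
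$$\mathbb E[u_Sh_\theta]=\tfrac14\int_0^1\mathbb E[u_S\sigma\mid W=w]\,\omega_\theta(w)\,dw,$$
which is continuous in $\theta$ by Lemma 6(ii). So $\theta\mapsto H(J_\theta)$ is continuous.

The Borsuk–Ulam theorem states that every continuous map $S^k\to\mathbb R^k$ agrees at some antipodal pair (Borsuk, 1933). Choose such a pair, name its points so that $c(\theta)>0$, and put $J_\pm=J_{\pm\theta}$. This proves (4).

*Opposite audits.* Outside a set of pool mass at most $2(k+1)\alpha$, the function $h_\theta$ is a positive constant times $\sigma$. Lemma 1 and (10) give $a(Q_+)\ge A^*-\varepsilon$. Since $a(Q_-)=1-a(Q_+)$, (5) follows.

*Necessity of $\varepsilon>0$.* Take $H(J)=\int\eta\,dQ$. With $r=dQ/dP$,
$$H(J)-\pi=\tfrac12\mathbb E\big[(\eta(X)-\eta(X'))(r(X)-r(X'))\big].$$
By the remark after Lemma 1, this is positive when $a(Q)=A^*$ and negative when $a(Q)=1-A^*$. $\square$

### A.5 Prescribed difficulty

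A *coupling* is a law $\gamma$ of $(X,V)$ with $X\sim P$ and $V$ uniform on $(0,1)$. Define
$$Q_\gamma(B)=\mathbb E_\gamma[\mathbf 1_B(X)g(V)],\qquad a_\gamma=\tfrac12+\mathbb E_\gamma[z(X)R_g(V)].$$
Every $Q$ at level $g$ has a coupling with $(dQ/dP)(X)=g(V)$: take the rank of the ratio, with ties broken uniformly at random. For that coupling $Q_\gamma=Q$, and $a_\gamma=a(Q)$ by (7). For a general coupling, $a_\gamma$ need not equal $a(Q_\gamma)$.

**Lemma 7** (fine mixing). *For every coupling $\gamma$ there are auxiliaries $Q_n$ at level $g$ with $Q_n\to Q_\gamma$ setwise and $a(Q_n)\to a_\gamma$. If $Q_\gamma=P$ and $\psi$ is diffuse, they can be realized by $\psi$-preserving corruptions that converge setwise to $\Gamma_\psi$.*

*Proof.* For the first claim take $\psi$ constant. Let $\mathcal P_n$ be refining finite partitions that generate the Borel sets. By Lemma 5, choose $W_n$ uniform and independent of the pair consisting of $\psi$ and the cell of $\mathcal P_n$. On each cell $B$ of positive mass, let $V_n$ be the quantile function of $\gamma(B\times\cdot)/P(B)$ evaluated at $W_n$.

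The cell and $V_n$ then have the same joint law as the cell and $V$ under $\gamma$. In particular $V_n$ is uniform, so $Q_n=g(V_n)P$ has level $g$.

Let $u$ be bounded, let $\chi$ be integrable on $(0,1)$, and put $u_n=\mathbb E[u\mid\mathcal P_n]$. Then $\mathbb E[u_n\chi(V_n)]=\mathbb E_\gamma[u_n(X)\chi(V)]$. By martingale convergence, $u_n\to u$ boundedly and almost surely. The variables $\chi(V_n)$ share one integrable law, so they are uniformly integrable. Hence
$$\mathbb E[u\chi(V_n)]\to\mathbb E_\gamma[u(X)\chi(V)].$$
The choices $(u,\chi)=(\mathbf 1_B,g)$ and $(z,R_g)$ prove the first claim.

If $Q_\gamma=P$, then $g(V_n)$ has conditional mean one given $\psi$ and the cell. So $J_n(dx,dy)=g(V_n(y))\,\Gamma_\psi(dx,dy)$ has marginals $P$ and $Q_n$ and preserves $\psi$. For a measurable set $S$ of pairs, let $u_S(y)$ be its conditional probability under $\Gamma_\psi$ given the second coordinate. Then $J_n(S)=\int u_S\,dQ_n\to\int u_S\,dP=\Gamma_\psi(S)$. $\square$

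**Proof of Theorem 3(a).** Call the right side of (6) $\Delta^*$. Taking $H(J)=\int f\,dQ$ and letting $\delta\to0$ gives $\Delta(g)\le\Delta^*$.

For the converse, enumerate a countable generating algebra $B_1,B_2,\dots$ and fix $k$. Let $K$ be the closure of the set of vectors $(Q(B_1),\dots,Q(B_k),a(Q))$ over $Q$ at level $g$. By Lemma 7, it is also the closure of the vectors $(Q_\gamma(B_1),\dots,Q_\gamma(B_k),a_\gamma)$ over couplings. So $K$ is compact and convex.

Let $t_k\ge0$ be the largest $t$ with $(0,t)\in K-K$. For $t>t_k$, strict separation gives $\lambda\in\mathbb R^k$ and $\mu\in\mathbb R$ with
$$\mu t>\mu t'-\lambda\cdot q\qquad\text{for all }(q,t')\in K-K.$$
Since $0\in K-K$, we have $\mu>0$, and we rescale to $\mu=1$. For $f=\sum_j\lambda_j\mathbf 1_{B_j}$, the oscillation in (6) is then at most $t$. Hence $t_k\ge\Delta^*$.

We may therefore choose $Q_k,Q_k'$ at level $g$ that agree within $1/k$ on $B_1,\dots,B_k$ and satisfy $a(Q_k)-a(Q_k')\ge\Delta^*-1/k$. Their densities are uniformly integrable. By the Dunford–Pettis theorem, both sequences converge setwise along a common subsequence. The limits agree on the algebra, so they are one law $Q\ll P$.

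By Lemma 4, the corruptions $P\otimes Q_k$ and $P\otimes Q_k'$ both converge setwise to $P\otimes Q$ along this subsequence. Every observable $H$ eventually agrees on them within any $\delta>0$. Hence $\Delta(g)\ge\Delta^*$. $\square$

**Proof of Theorem 3(c).** By Lemma 7, it suffices to find couplings $\gamma_\pm$ with $Q_{\gamma_\pm}=P$, $a_{\gamma_+}\ge\frac12+t$ and $a_{\gamma_-}\le\frac12-t$.

*The value $t=mD(g)$.* The Hahn–Banach formula for distance to a subspace of $L^1$ gives functions $\xi$ on items and $\chi$ on $(0,1)$, both bounded by one, with
$$\mathbb E\xi=0,\quad\mathbb E[\xi z]=m,\qquad\int\chi=\int\chi g=0,\quad\int\chi R_g=D(g).$$
Then $\gamma_\pm(dx,dv)=(1\pm\xi(x)\chi(v))\,P(dx)\,dv$ are couplings. They have $Q_{\gamma_\pm}=P$ and $a_{\gamma_\pm}=\frac12\pm mD(g)$.

*The value $t=A^*-\frac12-\kappa\beta$.* Let $g$ be continuous and $\beta=\beta(g)$. Let $S$ be the shorter of the intervals $\{g>1\}$ and $\{g<1\}$, and let $S'$ be the other. Put
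$$\tau=\int_S|g-1|=\int_{S'}|g-1|>0,\qquad p(v)=1+\frac{\beta\,|g(v)-1|}{\tau}\quad(v\in S').$$
Then $p$ is a probability density on $S'$. Let $G$ be its strictly increasing quantile function, and put $Y=G(U)$.

Given $X$, set $V=Y$ with probability $1/p(Y)$, and otherwise draw $V$ uniformly from $S$. The first branch has density one on $S'$ and the second has total probability $\beta$. So $V$ is uniform, and this defines a coupling $\gamma_+$.

The mean of $g-1$ on $S$ has magnitude $\tau/\beta$, and its sign is opposite to that of $g(Y)-1$. Therefore
$$\mathbb E[g(V)-1\mid X]=\frac{g(Y)-1}{p(Y)}-\frac{\beta\,(g(Y)-1)}{\tau\,p(Y)}\cdot\frac\tau\beta=0,$$
which says that $Q_{\gamma_+}=P$.

Regard $V$ as a score on items augmented with independent randomness. This leaves the posterior unchanged, and $a_{\gamma_+}=\mathrm{AUC}(V)$ by (7). Outside an event of probability $\beta$, the score $V$ equals $G(U)$. Lemma 1 gives $a_{\gamma_+}\ge A^*-\kappa\beta$. Replacing $U$ by $1-U$ gives $\gamma_-$, with $a_{\gamma_-}\le1-A^*+\kappa\beta$. $\square$

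**Proof of Theorem 3(b).** Part (c) with constant $\psi$ gives $\Delta(g)\ge2mD(g)$.

For the upper bound, let $c$ be the midpoint between the essential infimum and supremum of $z$. Let $c_0,c_1$ attain $D(g)$, and take $f=c_1(z-c)$. For $Q$ at level $g$, coupled so that its ratio is $g(V)$,
$$a(Q)-\int f\,dQ=\tfrac12+\tfrac c2-c_0c+\mathbb E\big[(z(X)-c)\,(R_g-c_0-c_1g)(V)\big].$$
The last term has magnitude at most $\frac M2D(g)$, and the other terms do not depend on $Q$. By (6), $\Delta(g)\le MD(g)$.

If $\eta$ takes two values with equal mass, then $m=M/2$ and the bounds coincide. For a continuous level $R_g(v)=v$, so $D(g)=0$ exactly when $g$ is affine. $\square$
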